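# Analysis of Unitary Transform Learning with an Overestimated Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating hard thresholding and Procrustes updates recover a unitary sparsifying transform at a local linear rate when the true sparsity $k$ is known. We ask what the algorithm learns when it is given only an upper bound $s>k$. Take Gaussian coefficients in dimension $n$, with $k$ and $s$ proportional to $n$, and a small random initial error. We prove that, for polynomially many iterations $t$, the relative error equals $\max(\rho^t,n^{-\beta})$ up to logarithmic factors, with explicit $\rho$ and $\beta$. The plateau occurs without noise, and more data do not lower it. The remaining error settles on a fraction $(s-k)/(n-k)$ of the atoms, namely those that started marginally worst. We also prove that, for $k<s<2k$ and sufficiently rich data, every exact solution contains all but at most $2(s-k)$ of the true atoms. This bound is sharp.

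*Keywords:* Transform learning, Alternating minimization, Model misspecification, Identifiability.

## 1 Introduction

Most methods for learning a sparse model must be told how many coefficients to keep. This number is rarely known, and a generous choice seems safe because the true model still fits the data exactly. We determine the cost of that choice for unitary transform learning.

### 1.1 Background

Ravishankar, Ma and Needell [1] proved local linear convergence of alternating minimization when every coefficient vector has exactly $s$ nonzeros. They remark that, for sparser vectors, their contraction factor becomes an iteration-dependent quantity $q(t)$. They do not estimate it. Liang, Zhang, Fattahi and Zhang [2] obtained linear convergence from $O(n)$ samples for a variant whose threshold is half a known lower bound on the nonzero magnitudes. In both guarantees, the sparse coding step returns exactly the true support.

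Uniqueness theorems such as [3, 4] also use the true sparsity level. An overestimated *number of atoms* is analyzed in [3, 5]. Closest to our question, Pali and Schnass [6] consider an unknown sparsity level for the ITKrM algorithm and test an adaptive rule experimentally. We know of no earlier theorem describing the iterates for an overestimated level.

### 1.2 Learning Formulation and Algorithm

For data $P\in\mathbb R^{n\times N}$, the problem studied in [1] is
$$\min_{W,Z}\|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=\mathrm{Id},\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j.\tag{1}$$
We call the rows of $W$ atoms. The operator $H_s$ keeps the $s$ entries of largest magnitude in each column, with ties broken by index.

**Algorithm 1.** Given $W^0$, repeat for $t=1,2,\dots$:

1. Set $Z^t=H_s(W^{t-1}P)$.
2. Compute an SVD $Z^tP^T=V\Sigma U^T$ and set $W^t=VU^T$.

### 1.3 Contributions

We find the convergence rate for $s>k$, the time and accuracy at which convergence stalls, and the atoms that retain the error. We also give a sharp bound on the number of wrong atoms in an exact solution.

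The mechanism is a competition among atoms. The $s-k$ spare coefficients go to the largest errors, and an error that survives thresholding is not corrected. Atoms with slightly larger error are therefore corrected more slowly. Initial differences of relative size $n^{-1/2}$ grow exponentially until the worst atoms hold the spare coefficients.

### 1.4 Organization

Section 2 states and proves the results. Section 3 evaluates the constants, and Section 4 concludes. Three supporting proofs are in the appendices.

## 2 Convergence Analysis

### 2.1 Notation

Put $d=s-k$, $\theta=k/n$, $\delta=d/(n-k)$ and $\ell=\log n$. For a standard normal variable $g$ with density $\varphi$, let
$$Q(u)=\mathbb P(|g|>u),\qquad \psi(u)=\mathbb E\big[g^2\mathbf 1_{|g|>u}\big].$$
Define $\lambda_0$ by $Q(\lambda_0)=\delta$, and set
$$\rho=\theta+(1-\theta)\psi(\lambda_0),\qquad \mu=1+\frac{(1-\theta)\lambda_0^3\varphi(\lambda_0)}{\rho},\qquad \beta=\frac{\log(1/\rho)}{2\log\mu}.\tag{2}$$
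Let $t_*=\ell/(2\log\mu)$, so that $\mu^{t_*}=\sqrt n$ and $\rho^{t_*}=n^{-\beta}$.

We write $r_i(A)$ for the Euclidean norm of row $i$ and $\|A\|_{\max}$ for the largest entry magnitude. The entrywise product is $\circ$, the all-ones matrix is $J$, and $D_p=\operatorname{diag}(p)$. We put $\operatorname{skew}A=(A-A^T)/2$ and $\{D,A\}=(DA+AD)/2$. The positive constants $C,c'$ may change from line to line, and $\tilde O$ hides a fixed power of $\ell$.

### 2.2 Assumptions

- $(A_1)$ **Generative model:** $W^*P=Z^*$ with $W^*$ orthogonal. The columns of $Z^*$ have $k$ nonzeros, and $1\le k<s<n$.
- $(A_2)$ **Coefficients:** The columns are independent copies of $z=\theta^{-1/2}\mathbf 1_S\circ g$, where $S$ is a uniform $k$-subset and $g$ is an independent standard Gaussian vector.
- $(A_3)$ **Scaling:** $n\to\infty$, while $\theta$ and $\delta$ stay in a compact subset of $(0,1)$. Also $N\ge n^{C_0}$ for a large absolute constant $C_0$.
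- $(A_4)$ **Initialization:** $W^0=e^{\epsilon X}W^*$ with $0<\epsilon\le N^{-2}$. The matrix $X$ is skew-symmetric and independent of the data, with independent $\mathcal N(0,1/n)$ entries above the diagonal.
- $(A_5)$ **Rich data:** Each $k$-subset is the support of $n(k-1)+1$ columns of $Z^*$ among which any $k$ are linearly independent.

Up to scale, $(A_2)$ is the Gaussian model of [1], for which the convergence radius in [1] also shrinks polynomially with $N$. The same data are used in every iteration. Assumption $(A_5)$ is needed only for Theorem 2.3. Under $(A_2)$ with $n$ fixed, it holds almost surely for all large $N$.

### 2.3 Results

#### 2.3.1 Main Results

**Theorem 2.1.** There is an absolute constant $c>0$ such that, under $(A_1)$–$(A_4)$ and with probability tending to one, every $0\le t\le n^c$ satisfies
$$\ell^{-C}\max(\rho^t,n^{-\beta})\ \le\ \frac{\|W^t-W^*\|_F}{\|W^0-W^*\|_F}\ \le\ \ell^{C}\max(\rho^t,n^{-\beta}).$$
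For $t\le t_*-C\log\ell$, the ratio is $(1+o(1))\rho^t$.

The next theorem locates the remaining error. Let $I^*$ index the $\lfloor\delta n\rfloor$ longest rows of $X$. All rows of $X$ have length $1+\tilde O(n^{-1/2})$, so these atoms start only slightly worse than the others.

**Theorem 2.2.** Assume $(A_1)$–$(A_4)$, fix $\eta>0$, and let $t=\lfloor n^c\rfloor$. With probability tending to one, all but $\eta n$ indices satisfy
$$\frac{r_i(W^t-W^*)}{r_i(W^0-W^*)}\ \begin{cases}=n^{-\beta+o(1)},& i\in I^*,\\ \le n^{-\beta-c/6},& i\notin I^*.\end{cases}$$

#### 2.3.2 The Plateau Exponent

**Proposition 1.** We always have $\beta>1/3$. For fixed $\theta$, $\beta\to1/3$ as $\delta\to1$, and $\beta\to\infty$ as $\delta\to0$.

Thus discarding any fixed fraction of the coefficients, however small, reduces the error by a factor of at least $n^{1/3}$.

#### 2.3.3 Limits of the Algorithm

The last result is deterministic and holds in every dimension.

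**Theorem 2.3.** Assume $(A_1)$ and $(A_5)$. From every orthogonal $W^0$ sufficiently close to $W^*$, Algorithm 1 converges to an exact solution, meaning a transform with objective value zero in (1). Moreover:

1. If $s<2k$, every exact solution shares at least $n-2(s-k)$ atoms with $W^*$, up to sign. Equality is attained arbitrarily close to $W^*$.
2. If $s\ge2k$ and $n$ is even, there are exact solutions arbitrarily close to $W^*$ that share no atom with it.

Exact solutions are fixed points. Hence no local contraction toward $W^*$ is possible, even for $s=k+1$.

### 2.4 Proofs of Theorems and Proposition

Lemmas 1 and 2 describe one iteration. Lemma 3 treats the linear phase and Lemma 4 the plateau.

#### 2.4.1 One Iteration

Write $W^t=(\mathrm{Id}+E_t)W^*$. For a matrix $A$, let $\chi=\chi(A,z)\in\{0,1\}^n$ indicate $S$ together with the $d$ indices outside $S$ where $|Az|$ is largest. Define the positively homogeneous maps
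$$G(A)=\mathbb E\big[(\chi\circ Az)z^T\big],\qquad F(A)=\operatorname{skew}G(A).$$
Since $\mathbb Ezz^T=\mathrm{Id}$, Cauchy–Schwarz gives $\|F(A)\|_F\le\|A\|_F$.

**Lemma 1 (Reduction to the mean iteration).** With probability tending to one, for all $t\le n$,
$$\|E_{t+1}-F(E_t)\|_F\le n^{-10}\|E_t\|_F,$$
$$\big|N^{-1}\|W^tP-Z^{t+1}\|_F^2-\langle E_t-G(E_t),E_t\rangle\big|\le n^{-10}\|E_t\|_F^2.$$

The proof is in Appendix A. Call $A$ *$K$-regular* if
$$\|A\|_2\le K,\qquad\|A\|_{\max}\le K/\sqrt n,\qquad\|A+A^T\|_F\le n^{-2},$$
and the equation
$$\sum_iQ(\lambda/r_i(A))=\delta n\tag{3}$$
has a solution $\lambda=\lambda(A)\ge1/K$. For such $A$, put
$$\gamma_i=\theta+(1-\theta)\psi(\lambda/r_i(A))\in[\theta,1],\qquad\Gamma=\operatorname{diag}(\gamma_i).$$
The numbers $\gamma_i$ are unchanged when $A$ is rescaled. We also define
$$Y_m(A)=\sum_iA_{im}\big(G(A)-\rho A\big)_{im}.$$

**Lemma 2 (Contraction factors of the atoms).** Let $\ell^2\le K\le n^{c_0}$, where $c_0>0$ is a small absolute constant. The following hold with an absolute exponent $C$.

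(a) If $A$ is $K$-regular, then $G(A)=\Gamma A+R$, where every row of $R$ has norm $O(K^Cn^{-3/4})$.

(b) If all matrices on the segment $[A,A']$ are $K$-regular and have $\max_i|\gamma_i-\rho|\le\omega$, then
$$|Y_m(A)-Y_m(A')|=O\big(K^C(n^{-1/4}+\omega)\big)\|A-A'\|_F.$$

The proof is in Appendix B. Since $E_t+E_t^T=-E_t^TE_t$, every multiple of $E_t$ used below is nearly skew-symmetric as required. If $A=\alpha E_t$ is $K$-regular with $\alpha>0$, the two lemmas give
$$\alpha E_{t+1}=\{\Gamma,A\}+R',\qquad\|R'\|_{\max}=O(K^Cn^{-3/4}),\quad\|R'\|_F=O(K^Cn^{-1/4}).\tag{4}$$

#### 2.4.2 The Linear Phase

Put $\xi_i=r_i(X)^2-1$. Let $\mathcal X$ be the set of skew-symmetric $X$ satisfying
$$\|X\|_2\le3,\quad\|X\|_{\max},\|\xi\|_\infty\le\frac{\ell}{\sqrt n},\quad\big|\|X\|_F^2-n\big|\le\ell,\quad\Big\|X\circ X-\frac Jn\Big\|_2\le\frac{\ell^2}{\sqrt n}.$$
Standard tail and Wigner norm bounds give $\mathbb P(X\in\mathcal X)\to1$. Two rows share only one variable, so the empirical law of the $\sqrt n\,\xi_i$ tends to $\mathcal N(0,2)$ in probability.

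Set $A_t=\sqrt n\,E_t/\|E_t\|_F$ and $p_i^t=r_i(A_t)^2-1$. Then $\sum_ip_i^t=0$.

**Lemma 3 (Growth of the imbalance).** There is an integer $T=t_*-O(\log\ell)$, with $T\le t_*$, such that the following holds with probability tending to one. For all $t\le T$, the matrix $A_t$ is $\ell^2$-regular and
$$\|E_t\|_F=(1+o(1))\rho^t\|E_0\|_F,\qquad\|p^t\|_\infty\le\ell^{-10},\qquad\|p^t-\mu^t\xi\|_2\le C\ell^{-5}\mu^t.$$

*Proof.* Let $u_t=\mu^t/\sqrt n$ and $\omega_t=\max_{\tau\le t}\|p^\tau\|_\infty$. Suppose that $t\le t_*$ and $\omega_t\le\ell^{-10}$. We will show that $\omega_{t+1}=\tilde O(u_{t+1})$. All sums over time have $O(\ell)$ terms.

*Step 1: linearization.* Let $A=A_\tau$ be $\ell^2$-regular, with $\tau\le t$, and write $p=p^\tau$. Since $p$ sums to zero, (3) gives $\lambda=\lambda_0+O(\|p\|_2^2/n)$. Using $\psi'(u)=-2u^2\varphi(u)$, we obtain
$$\gamma_i=\rho+\rho(\mu-1)p_i+O(p_i^2+\|p\|_2^2/n).\tag{5}$$
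Taking Frobenius norms in (4), and using $\sum_ip_ir_i^2=\|p\|_2^2$, gives
$$\|E_{\tau+1}\|_F/\|E_\tau\|_F=\rho+O(\|p\|_2^2/n)+\tilde O(n^{-3/4}).\tag{6}$$
Therefore
$$A_{\tau+1}=A+(\mu-1)\{D_p,A\}+\Delta,\qquad\|\Delta\|_F\le C\omega_t\|p\|_2+\tilde O(n^{-1/4}).\tag{7}$$
By (4)–(6), each entry changes by a factor $1+O(\omega_t)$ and an additive $\tilde O(n^{-3/4})$. Likewise, $\|A_{\tau+1}\|_2\le(1+C\omega_t)\|A\|_2+\tilde O(n^{-1/4})$. Start from $A_0=(1+O(\ell/n))X+O(n^{-10})$. Induction shows that every $A_\tau$ with $\tau\le t$ is $\ell^2$-regular, with
$$\|A_\tau\|_2\le4,\qquad(A_\tau)_{im}=(1+O(\ell\omega_t))X_{im}+\tilde O(n^{-3/4}).\tag{8}$$

*Step 2: Euclidean bounds.* The middle term of (7) changes the squared row norms, to first order, by $(\mu-1)(p+p\circ p+(A\circ A)p)$. We have $Jp=0$, and (8) gives $\|A\circ A-J/n\|_2\le C\ell^3\omega_t+\tilde O(n^{-1/4})$. Hence
$$\|p^{\tau+1}-\mu p^\tau\|_2\le\big(C\ell^3\omega_t+\tilde O(n^{-1/4})\big)\|p^\tau\|_2+\tilde O(n^{-1/4}).$$
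Iterating yields
$$\|p^t\|_2\le3\ell\mu^t,\qquad\|p^t-\mu^t\xi\|_2\le\mu^t\big(C\ell^5\omega_t+\tilde O(n^{-1/4})\big).\tag{9}$$
Define $X_t=X+(\mu^t-1)\{D_\xi,X\}$. Sum (7) over time, replacing $p^\tau$ by $\mu^\tau\xi$ using (9), and $A_\tau$ by $X$ using (8). This gives
$$\|A_t-X_t\|_F=\tilde O\big(\mu^t(\omega_t+n^{-1/4})\big).\tag{10}$$

*Step 3: individual rows.* Take $A=A_t$. By Lemma 2(a),
$$2\sum_mA_{im}(F(A)-\rho A)_{im}=(\gamma_i-\rho)r_i^2+Y_i(A)+\tilde O(n^{-3/4}).$$
Also $r_i(F(A)-\rho A)^2\le C\|p^t\|_\infty^2+\tilde O(n^{-1/2})$. Expanding $r_i(F(A))^2$ and using (5) and (6), we get
$$\|p^{t+1}\|_\infty\le(\mu+C\omega_t)\|p^t\|_\infty+C\max_i|Y_i(A_t)|+\tilde O(n^{-1/2}).\tag{11}$$
Lemma 2(a) also gives
$$Y_i(A)=\sum_j(\gamma_j-\rho)A_{ji}^2+\zeta_i,\qquad\sum_i\zeta_i^2=\tilde O(n^{-1/2}).\tag{12}$$
Together with (5) and (9), this shows that
$$\max_i|Y_i(A_t)|=\tilde O(u_t+n^{-1/4}).\tag{13}$$

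*Step 4: a better bound at early times.* Fix $t$ with $u_t\le n^{-1/4}$. For every $X\in\mathcal X$, the matrix $X_t$ is $\ell^2$-regular with row norms $1+\tilde O(u_t)$. By (12), at least $3n/4$ indices have $|Y_i(X_t)|\le\ell^Cu_t$.

Both $\mathcal X$ and the law of $X$ are invariant under permutations of the indices. Thus, for each $i$, the set
$$\mathcal X_i=\{X\in\mathcal X:|Y_i(X_t)|\le\ell^Cu_t\}$$
has probability at least $1/2$. By Gaussian isoperimetry, $X$ lies within Frobenius distance $\ell/\sqrt n$ of some $X'\in\mathcal X_i$, except with probability $e^{-\ell^2/4}$. We take a union bound over $i$ and $t$.

For such $X'$, we have $\|X_t-X_t'\|_F=\tilde O(u_t)$. Suppose also that $\omega_t\le n^{-1/4}$. Then, by (8), the segments $[A_t,X_t]$ and $[X_t,X'_t]$ consist of $\ell^2$-regular matrices with row norms $1+\tilde O(n^{-1/4})$. Lemma 2(b) and (10) give
$$|Y_i(A_t)|\le\tilde O(u_t)+\tilde O(n^{-1/4}\cdot\mu^tn^{-1/4})=\tilde O(u_t).\tag{14}$$

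*Step 5: closing the induction.* Let $t_1$ be the first time at which $\max(u_t,\omega_t)>n^{-1/4}$. Up to and including $t_1$, (11) and (14) give $\omega_t=\tilde O(u_t)$. Hence $n^{-1/4}=\tilde O(u_{t_1})$, so the right side of (13) is $\tilde O(u_t)$ from $t_1$ onward.

It follows from (11) that, for a fixed $C_1$, we have $\omega_{t+1}\le\ell^{C_1}u_{t+1}$ whenever $t\le t_*$ and $\omega_t\le\ell^{-10}$. Let $T$ be the largest integer with $\ell^{C_1}u_T\le\ell^{-10}$. Then $\omega_T\le\ell^{-10}$, and (6) and (9) give the remaining claims. ∎

#### 2.4.3 The Plateau

Take $K=n^{c_0}$, with $c_0\le1/25$ so small that the errors in (4) are at most $n^{-0.74}$ and $n^{-0.24}$. Set $c=c_0/10$.

For $t\ge T$ we freeze the normalization. Put $B_t=\sqrt n\,E_t/\|E_T\|_F$, $r_i^t=r_i(B_t)$ and $\lambda_t=\lambda(B_t)$. Let $T'$ be the first $t\ge T$ at which $\lambda_t<K^{-1/2}$ or $t=\lfloor n^c\rfloor$.

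We first check inductively that $B_t$ is $K$-regular for $T\le t\le T'$. The norm conditions persist by (4), since $\gamma_i\le1$. Also
$$\theta r_i^t-n^{-0.24}\le r_i^{t+1}\le r_i^t+n^{-0.24},\qquad\text{so that } r_i^t\le2.\tag{15}$$
At least $\delta n/2$ terms in (3) are at least $\delta/2$, and $r\mapsto Q(u/r)$ is $C/u$-Lipschitz. For $t<T'$ and $u=\theta\lambda_t/2$, these facts give
$$\sum_iQ(u/r_i^{t+1})\ge\delta n+c'n\lambda_t-Cn^{0.76}/\lambda_t>\delta n.$$
Thus $\lambda_{t+1}\ge u\ge1/K$, as required. We write $\gamma_i^t$ for the contraction factors at time $t$.

**Lemma 4 (The worst atoms stop improving).** Fix a small $\eta>0$. With probability tending to one, there is a set $I\subset I^*$ of size $(\delta-2\eta-o(1))n$ such that every $i\in I$ satisfies
$$\sum_{t=T}^{T'-1}(1-\gamma_i^t)\le C\log\ell,\qquad r_i^t\ge\ell^{-C}\quad(T\le t\le T').$$

*Proof.* For $T\le t\le T'$, define
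$$M_t(i,m)=\frac{\|E_0\|_F}{\|E_T\|_F}\prod_{\tau<t}\frac{\gamma_i^\tau+\gamma_m^\tau}{2},\qquad(\bar r_i^{\,t})^2=\frac1n\sum_mM_t(i,m)^2.$$
By Lemma 3 and (5), the entries of $M_T$ are $1+o(1)$. Unrolling (4) gives $\|B_t-M_t\circ X\|_{\max}\le n^{-0.73}$.

Entrywise multiplication by $M_t$ is a scalar times a composition of the maps $\{\Gamma,\cdot\}$. It therefore increases spectral norms by at most a factor of 2. Apply it twice to $X\circ X-J/n$ and take row sums. The resulting vector has norm at most $4\ell^2$. Hence, at each time, all but $\tilde O(n^{2/5})$ indices satisfy
$$|(r_i^t)^2-(\bar r_i^{\,t})^2|\le2n^{-1/5}.\tag{16}$$
Call $i$ *good* if (16) holds for all $T\le t\le T'$, and $|p_i^t-\mu^t\xi_i|\le u_t/\ell$ for all $t\le T$. The preceding count and Lemma 3 show that all but $o(n)$ indices are good.

Let $I$ be the good indices among the $(\delta-2\eta)n$ largest $\xi_i$. Let $I'$ be the good indices outside the $(\delta-\eta)n$ largest. For $i\in I$ and $j\in I'$, the Gaussian limit gives $\xi_i-\xi_j\ge c'/\sqrt n$. Thus $\gamma_i^t-\gamma_j^t\ge c'u_t$ for all $t<T$. It follows that $\log(M_T(i,m)/M_T(j,m))\ge\ell^{-C_2}$ for every $m$ and a fixed $C_2$.

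The complement of $I'$ has $(\delta-\eta+o(1))n$ elements. So (3) forces $Q(\lambda_t/r_j^t)\ge\eta/2$ for some $j\in I'$, and therefore
$$\lambda_t\le C_3\max_{j\in I'}r_j^t.\tag{17}$$
Let $h(u)=(1-\theta)\int_0^u2v^2\varphi(v)\,dv$, so that $1-\gamma_i^t=h(\lambda_t/r_i^t)$. Since $uh'(u)/h(u)\to3$ as $u\to0$, there is $a\in(0,1]$ with $uh'(u)\ge4a\,h(u)$ on $(0,C_3]$. Define
$$b_i^t=\ell^{-C_2}\prod_{\tau=T}^{t-1}\big(1+a(1-\gamma_i^\tau)\big).$$
We claim that, for $T\le t\le T'$, all $i\in I$, $j\in I'$ and all $m$,
$$b_i^t\le\ell/10,\qquad M_t(i,m)\ge e^{b_i^t}M_t(j,m).\tag{18}$$
This holds at $T$. Suppose it holds at $t$. The first inequality gives $\sum_{\tau=T}^{t-1}(1-\gamma_i^\tau)\le C\log\ell$ on $I$. As all factors are at least $\theta$, we get $M_t\ge\ell^{-C}$ on $I\times I$. Hence $\bar r_i^{\,t}$ and $r_i^t$ are at least $\ell^{-C}$ on $I$. In particular, (18) implies the lemma.

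To continue the induction, let $t<T'$ and write $b=b_i^t$. Since
$$(e^{-b}-e^{-2b})(\bar r_i^{\,t})^2\ge n^{-1/10}\ell^{-C},$$
(16) and (18) give $r_j^t\le e^{-b/2}r_i^t$ for all $j\in I'$. By (17),
$$e^{b/2}\lambda_t/r_i^t\le C_3.\tag{19}$$
Consequently,
$$1-\gamma_j^t\ge h(e^{b/2}\lambda_t/r_i^t)\ge(1+2ab)(1-\gamma_i^t),$$
and so
$$\log\frac{\gamma_i^t+\gamma_m^t}{\gamma_j^t+\gamma_m^t}\ge\frac{\gamma_i^t-\gamma_j^t}{2}\ge ab(1-\gamma_i^t).$$
This proves the second inequality of (18) at $t+1$. Finally, (19) and $\lambda_t\ge K^{-1/2}$ give $b\le c_0\ell+O(1)$. Thus $b_i^{t+1}\le2b\le\ell/10$. ∎

#### 2.4.4 Proofs of Theorems 2.1 and 2.2

We first bound the movement after $T'$. If $T'<\lfloor n^c\rfloor$, then Lemma 2(a) and $h(u)\le u^2$ give
$$\langle B_{T'}-G(B_{T'}),B_{T'}\rangle\le n\lambda_{T'}^2+O(K^Cn^{1/4})\le2n/K.$$
The residual $\|W^tP-Z^{t+1}\|_F$ never increases, and $\|(W^{t+1}-W^t)P\|_F$ is at most twice this residual. Also $PP^T\succeq(N/2)\mathrm{Id}$ by Appendix A. Lemma 1 therefore gives
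$$\|B_t-B_{T'}\|_F\le Cn^c\sqrt{n/K}=Cn^{1/2-4c}\qquad(T'\le t\le n^c).\tag{20}$$

Lemma 3 proves Theorem 2.1 for $t\le T$, and gives $\|E_T\|_F/\|E_0\|_F=n^{-\beta}\ell^{O(1)}$. For $T\le t\le n^c$, Lemma 1 gives $\|B_t\|_F\le2\sqrt n$. Lemma 4 and (20) give $\|B_t\|_F\ge\ell^{-C}\sqrt n$. This proves Theorem 2.1.

For Theorem 2.2, we find a time $\tau\in[T,T']$ with $\lambda_\tau\le n^{-c/4}$. If $T'<\lfloor n^c\rfloor$, take $\tau=T'$. Otherwise, Lemma 4 and (15) give a time with $h(\lambda_\tau/2)\le Cn^{-c}\log\ell$. This suffices because $h(u)$ has order $u^3$ near zero.

At time $\tau$, each row with $r_i^\tau>n^{-c/5}$ contributes $1-o(1)$ to (3). There are thus at most $(\delta+o(1))n$ such rows. They include $I$, so at most $(2\eta+o(1))n$ of them lie outside $I$.

By (15), row norms increase by at most $n^{-1/5}$ between $\tau$ and $T'$. By (20), all but $o(n)$ rows change by at most $n^{-3c}$ between $T'$ and $\lfloor n^c\rfloor$. Apart from $O(\eta n)$ exceptions, the final row norms therefore lie in $[\ell^{-C},3]$ on $I^*$ and are at most $2n^{-c/5}$ elsewhere. The ratios in Theorem 2.2 are these norms times $n^{-\beta}\ell^{O(1)}$. Rescaling $\eta$ completes the proof. ∎

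#### 2.4.5 Proof of Proposition 1

Since $\varphi$ decreases on $[0,\infty)$,
$$1-\rho=(1-\theta)\int_0^{\lambda_0}2u^2\varphi(u)\,du>\tfrac23\rho(\mu-1).$$
Hence $\rho\mu<1+(1-\rho)/2\le\rho^{-1/2}$, which gives $\beta>1/3$. As $\delta\to1$, we have $\lambda_0\to0$ and the ratio of the two sides of the displayed inequality tends to one. So $\beta\to1/3$. As $\delta\to0$, we have $\rho\to\theta$ and $\mu\to1$. ∎

#### 2.4.6 Proof of Theorem 2.3

Convergence is proved in Appendix C. Put $O=WW^{*T}$, and say that a set of columns *meets* a row if one of them is nonzero in that row.

The transform $W$ is exact if and only if every $k$ columns of $O$ meet at most $s$ rows. Sufficiency is clear. For necessity, fix a $k$-set $S$. Each row met by $S$ annihilates at most $k-1$ of the samples provided by $(A_5)$ for $S$. Some sample is therefore annihilated by none of these rows.

Suppose exactly $b$ rows of $O$ have two or more nonzeros. These are the wrong atoms. After permuting rows and columns, $O$ is the direct sum of a diagonal sign matrix and a $b\times b$ orthogonal block with nonzero diagonal.

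We claim that some set $\mathcal T$ of at most $b/2$ columns meets all rows of the block. If a row has support $\{i,j\}$, orthogonality forces every other row to contain both indices or neither. So the distinct supports of size two are disjoint. Say there are $q$ of them. Their $2q$ columns are independent and hence meet at least $2q$ rows. One column from each pair meets all these rows.

At most $b-2q$ rows remain, and each has at least three nonzeros in the other $b-2q$ columns. By the theorem of Tuza and Chvátal–McDiarmid [7, 8], a hypergraph with $v$ vertices and $e$ edges of size at least three has a transversal of size at most $(v+e)/4$. So $(b-2q)/2$ further columns suffice, which proves the claim.

Now let $s<2k$ and suppose $b>2d$. Choose a set $U$ of $d+1$ block indices outside $\mathcal T$. Some $d+1\le k$ or fewer columns of $\mathcal T$ meet all rows in $U$. Since $n\ge k+d+1$, they extend to a $k$-set $S$ disjoint from $U$. The diagonal is nonzero, so $S$ meets all $s+1$ rows of $S\cup U$. Thus $W$ is not exact.

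Finally, take $O$ to be a product of small rotations in disjoint coordinate planes. With $d$ rotations, any $k$ columns meet at most $k+d$ rows, and $2d$ atoms are wrong. With $n/2$ rotations, any $k$ columns meet at most $2k$ rows, and every atom is wrong. ∎

## 3 Numerical Illustration

The table evaluates (2) at $k/n=0.1$. These are values of the formulas, not simulation results.

| $s/n$ | Stalled fraction $\delta$ | Rate $\rho$ | Imbalance growth $\mu$ | Exponent $\beta$ |
|---|---|---|---|---|
| 0.109 | 0.01 | 0.18 | 2.26 | 1.06 |
| 0.145 | 0.05 | 0.35 | 2.13 | 0.69 |
| 0.19 | 0.10 | 0.50 | 1.83 | 0.58 |
| 0.55 | 0.50 | 0.94 | 1.09 | 0.37 |

For $s=1.9k$, the error roughly halves in each of the first $0.82\log n$ iterations. It then stalls near $n^{-0.58}$ times its initial value and settles on one tenth of the atoms.

## 4 Conclusion

With an overestimated sparsity level, the algorithm first converges linearly and then stalls at an explicit power of the dimension. The error that remains is carried by a predictable subset of the atoms. On rich data and for $s<2k$, each spare coefficient costs at most two atoms in the limit.

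Theorems 2.1 and 2.2 cover $n^c$ iterations, and we have not optimized $c$ or $C_0$. We do not prove that the error stays at the plateau forever. That question remains open, as do the cases of non-Gaussian coefficients and larger initial errors.

## Appendix A: Proof of Lemma 1

Let $\hat G$ be the sample version of $G$, and let $\hat\Sigma=Z^*Z^{*T}/N$. The event $\chi_i(A,z)=1$ is a fixed Boolean function of the signs of the $O(n^2)$ linear forms $z_j$ and $(Az)_j\pm(Az)_m$. As $A$ varies, these events form a class whose VC dimension $v$ is polynomial in $n$.

The maximal inequality for VC classes [9, Section 2.14] bounds the expected uniform deviation of the sample means of $\chi_iz_jz_m$ by $C\sqrt{v/N}$. For large $C_0$, with probability tending to one,
$$\|\hat G(A)-G(A)\|_F\le n^{-11}\|A\|_F\ \ \text{for all }A,\qquad\|\hat\Sigma-\mathrm{Id}\|_F\le n^{-11}.$$
With probability tending to one, all nonzeros of $Z^*$ also exceed $n^{-2}N^{-1}$ in magnitude, and all columns have norm at most $\sqrt n\log N$.

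Suppose $E=E_t$ has $\|E\|_F\le nN^{-2}$. Thresholding then retains the true support, so $H_s(z+Ez)=z+\chi\circ Ez$ for every sample. The mean squared residual is $\langle E\hat\Sigma-\hat G(E),E\rangle$, which gives the second claim.

Write $E'=E_{t+1}$. Optimality of the Procrustes step gives $\|E'Z^*\|_F\le2\|EZ^*\|_F$, so $\|E'\|_F\le3\|E\|_F$. It also makes $(\mathrm{Id}+E')^T(\hat\Sigma+\hat G(E))$ symmetric. Take skew parts and use $E'+E'^T=-E'^TE'$ to obtain
$$\|E'-\operatorname{skew}\hat G(E)\|_F\le C(n^{-11}+\|E\|_F)\|E\|_F.$$
This gives the first claim, and with it $\|E'\|_F\le(1+n^{-10})\|E\|_F$. Since $\|E_0\|_F\le2\sqrt nN^{-2}$, the argument applies for all $t\le n$. ∎

## Appendix B: Proof of Lemma 2

In this appendix, $a\lesssim b$ means $|a|=O(K^Cb)$. Bounds on random quantities hold outside events of probability $O(n^{-20})$. By Cauchy–Schwarz, such events contribute negligibly to the expectations below.

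Put $x=Az$. Given $S$, the coordinate $x_j$ is Gaussian with variance $\sigma_j^2=\theta^{-1}\sum_{m\in S}A_{jm}^2$. We use three facts.

1. On $u\ge\lambda/2$ and $v\ge0$, the first two derivatives of $Q(u/\sqrt v)$ and $\psi(u/\sqrt v)$ are $\lesssim1$.

2. Hoeffding's inequality for sampling without replacement gives $\sigma_j^2-r_j^2\lesssim n^{-1/2}$. If an event $\mathcal B$ prescribes the membership in $S$ of at most three indices, then $\mathbb E[\sigma_j^2\mid\mathcal B]-r_j^2\lesssim n^{-1}$.

3. Let $y$ be a centered Gaussian vector whose correlation matrix has spectral norm $\kappa$. Chen, Dafnis and Paouris [10, Theorem 1] show that $\mathbb E\prod_jf_j(y_j)\le\prod_j(\mathbb Ef_j(y_j)^\kappa)^{1/\kappa}$ for $f_j\ge0$. If $\kappa\lesssim1$ and $|h_j|\le1$, applying this to exponentials gives the Bernstein bound
$$\sum_j\big(h_j(y_j)-\mathbb Eh_j\big)\lesssim1+\Big(\sum_j\mathbb Eh_j^2\Big)^{1/2}.\tag{21}$$

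Whenever we use (21), we first discard coordinates with standard deviation below $K^{-2}$. They reach $\lambda/2$ with superpolynomially small probability. The remaining coordinates have $\kappa\lesssim1$, because $\|A\|_2\le K$.

**The threshold.** Let $\Lambda$ be the $d$th largest of the $|x_j|$ with $j\notin S$. Following Bahadur's representation of sample quantiles [11], put
$$\nu(u)=\#\{j\notin S:|x_j|>u\},\qquad f=(1-\theta)\sum_j\frac{2\varphi(\lambda/r_j)}{r_j},\qquad L=\lambda+\frac{\nu(\lambda)-d}{f}.$$
Zero rows contribute zero to $f$. By (3), at least $\delta n/2$ rows have $\lambda/r_j\le C$, so $f\ge c'n/K$. Facts 1–3 give $\nu(\lambda)-d\lesssim\sqrt n$, and hence $L-\lambda\lesssim n^{-1/2}$.

Let $u-\lambda\lesssim n^{-1/2}$. By Facts 1 and 2 and Hoeffding's inequality, the mean of $\nu(u)-\nu(\lambda)$ given $S$ is $-f(u-\lambda)+O(K^C)$. The second moments of its summands total $\lesssim\sqrt n$. Thus (21) gives
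$$\nu(u)=d+f(L-u)+O(K^Cn^{1/4}).$$
A grid of mesh $1/n$ and the monotonicity of $\nu$ make this uniform in $u$. Therefore $\Lambda-L\lesssim n^{-3/4}$.

**Decoupling.** Given $S$, let $V\subset\mathbb R^S$ be a subspace of dimension at most three. Resample the component $g_V$ of $g$, and let $L'$ be the new value of $L$. Given $S$, it is independent of $g_V$ and has the law of $L$.

Write $x=y+a$, where $a$ is the contribution of $g_V$. Then $\|a\|_2\lesssim1$. Condition on $g_V$, and discard the $O(K^C)$ indices with $|a_j|>\lambda/4$. For the others, let $h_j=\mathbf 1_{|y_j+a_j|>\lambda}-\mathbf 1_{|y_j|>\lambda}$. We have $\mathbb Eh_j^2\lesssim|a_j|$. Since $\mathbb Eh_j$ is even in $a_j$, we also have $\mathbb Eh_j\lesssim a_j^2$.

By (21), $\sum_{j\notin S}h_j\lesssim n^{1/4}$. The same holds after resampling, so $\Lambda-L'\lesssim n^{-3/4}$.

Fix indices $i,m$ and a unit vector $v$. Let $V$ be spanned by the restrictions to $S$ of row $i$ of $A$, of $v$, and of the $m$th coordinate vector. Let $w$ be either $\langle v,z\rangle$ or $\mathbf 1_{m\in S}(g_m^2-1)\langle v,z\rangle$.

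For $i\notin S$, the indicators $\chi_i$ and $\mathbf 1_{|x_i|>L'}$ differ only when $|x_i|-L'\lesssim n^{-3/4}$. Given $S$, the variable $|x_i|$ is independent of $L'$ and has density $\lesssim1$ on $[\lambda/2,\infty)$. Hence
$$\mathbb E[\mathbf 1_{i\notin S}\chi_ix_iw]=\mathbb E[\mathbf 1_{i\notin S}\mathbf 1_{|x_i|>L'}x_iw]+O(K^Cn^{-3/4}).\tag{22}$$
For a fixed threshold $u$, Gaussian regression gives
$$\mathbb E[\mathbf 1_{|x_i|>u}x_i\langle v,z\rangle\mid S]=\psi(u/\sigma_i)\,\theta^{-1}\sum_{j\in S}A_{ij}v_j.\tag{23}$$

**Part (a).** Let $\mathcal B=\{i\notin S,\ m\in S\}$ with $m\ne i$. Its probability is $\theta(1-\theta)+O(1/n)$. For $j\ne i,m$, Taylor's formula and Facts 1 and 2 give
$$\mathbb E[\mathbf 1_{j\notin S}Q(\lambda/\sigma_j)\mid\mathcal B]=(1-\theta)Q(\lambda/r_j)+O(K^C/n).$$
Summing over $j$ shows that $\mathbb E[L\mid\mathcal B]-\lambda\lesssim1/n$. A second application of Taylor's formula yields
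$$\mathbb E[\psi(L/\sigma_i)\mid\mathcal B]=\psi(\lambda/r_i)+O(K^C/n).$$
By (22) and (23), the event $i\notin S$ contributes $(1-\theta)\psi(\lambda/r_i)(Av)_i+O(K^Cn^{-3/4})$ to $(G(A)v)_i$. The event $i\in S$ contributes $\theta(Av)_i+O(K/n)$, since $|A_{ii}|\le n^{-2}$. These bounds are uniform in $v$, which proves (a).

**Part (b).** For fixed $S$, the function $\Phi=\frac12\|\chi\circ Az\|_2^2$ is a maximum of finitely many quadratic forms in $Az$. Gaussian integration by parts gives
$$\sum_iA_{im}G(A)_{im}=\mathbb E[\mathbf 1_{m\in S}\,g_m\partial_{g_m}\Phi]=\mathbb E[\mathbf 1_{m\in S}(g_m^2-1)\Phi].$$
In particular, $Y_m$ does not depend on how ties are broken. At almost every point of the segment, the derivative of the right side is the inner product of the direction with
$$\mathcal D=\mathbb E[\mathbf 1_{m\in S}(g_m^2-1)(\chi\circ Az)z^T].$$

We evaluate $(\mathcal Dv)_i$ using (22). Inserting the factor $g_m^2-1$ in a Gaussian expectation is the same as differentiating with respect to the standard deviation of $g_m$ at $1$. For $m\in S$, differentiating (23) in this way gives
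$$2\theta^{-1}A_{im}v_m\psi(u/\sigma_i)+O(K^CA_{im}^2).$$
Take $u=L'$ when $i\notin S$ and $u=0$ when $i\in S$, and average. This yields
$$(\mathcal Dv)_i=2\gamma_iA_{im}v_m+O(K^Cn^{-3/4}).$$
Subtracting the gradient of $\rho\sum_iA_{im}^2$ leaves a matrix of Frobenius norm $\lesssim\omega+n^{-1/4}$. Integration along the segment proves (b). ∎

## Appendix C: Convergence in Theorem 2.3

We use the finite-length argument of [12]. Let $\Psi(W,Z)$ be the objective in (1), set to $+\infty$ outside the constraints. It is semialgebraic, and continuous on its closed domain. The nonsmooth Łojasiewicz inequality [13] gives $\alpha\in(0,1)$ with $\Psi^\alpha\le C\operatorname{dist}(0,\partial\Psi)$ near $(W^*,Z^*)$.

Put $\Psi_t=\Psi(W^t,Z^t)$ and $\Delta_t=\|W^t-W^{t-1}\|_F$. The optimality conditions of the two updates give $\operatorname{dist}(0,\partial\Psi(W^t,Z^t))\le C\Delta_t$.

We have $\|Z^t-Z^*\|_F\le2\|(W^{t-1}-W^*)P\|_F$, and $P$ has full row rank by $(A_5)$. While the iterates remain near $W^*$, it follows that
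$$\Psi_t-\Psi_{t+1}\ge\sigma_{\min}(Z^{t+1}P^T)\Delta_{t+1}^2\ge c'\Delta_{t+1}^2.$$
If $\Psi_t=0$, the iteration has stopped. Otherwise, concavity gives $\Psi_t^{1-\alpha}-\Psi_{t+1}^{1-\alpha}\ge c'\Delta_{t+1}^2/\Delta_t$, and so
$$2\Delta_{t+1}\le\Delta_t+C\big(\Psi_t^{1-\alpha}-\Psi_{t+1}^{1-\alpha}\big).$$
The path length is therefore at most $2\Delta_1+C\Psi_1^{1-\alpha}$, which tends to zero as $W^0\to W^*$. For $W^0$ close enough, the iterates stay in the neighborhood and converge, and $\Psi_t^\alpha\le C\Delta_t\to0$. ∎
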